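\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\st}[3]{#1\mathbin{\perp}#2\mid #3}
\newcommand{\co}[3]{#1\mathbin{\perp^{F}}#2\mid #3}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\then}{\;\Rightarrow\;}

\title{The Laws of Conditional Orthogonality Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional orthogonality in a finite factored set satisfies the compositional semigraphoid axioms. We ask what else it satisfies, and show that its valid implications form a $\Pi^0_1$-complete set, so no effective system of axioms captures them. This holds already when all but \emph{two} of the statements in an implication are functional dependencies, and two is optimal. Our counterexamples are functions of independent coins, and they work whatever the biases of the coins. Conditional independence implication, whose known undecidability proofs rely on finely tuned distributions, therefore remains undecidable without fine-tuning, and in particular under the composition axiom. We also show that for variables of unknown range, inferring ``strictly before'' is undecidable, while inferring ``before'' is coNP-complete.
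\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Axioms for Independence}

\citet{G21} introduced finite factored sets as an alternative to causal graphs. Their counterpart of $d$-separation, conditional orthogonality, picks out the conditional independencies that hold for every choice of distributions on the factors. Garrabrant proved that it obeys five rules: symmetry, decomposition, weak union, contraction, and composition. The same relation has since been studied under the name \emph{structural independence} \citep{GMW24,May24}.

What would it take to complete this list of rules? To our knowledge, the question has not been considered.

The corresponding question for ordinary conditional independence has a long history. \citet{Stu92} ruled out a finite characterization. \citet{Her95} proved that implication is undecidable for the database analogue, embedded multivalued dependencies. \citet{Li22} and, independently, \citet{KY22} then proved it undecidable for discrete random variables, and \citet{Li24} showed that the premises can be taken to be those of two Bayesian networks.

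These proofs all reduce from a word problem, and they obtain their algebra from the same kind of configuration: three variables that are pairwise independent, each a function of the other two. Two fair bits and their sum modulo $2$ are an example. This is a finely tuned configuration, which disappears when the bits are biased. It is also the example that \citet[Section 7.3]{G21} gives of something that factored sets cannot express. If $X$ is orthogonal to $Y$ and to $Z$, and is a function of the two together, then composition makes $X$ orthogonal to itself, so $X$ is constant.

One might therefore suspect that fine-tuning is what makes independence hard to reason about, and that conditional orthogonality has a manageable theory. We will see that this is true as long as the factors are divided in the same way for every value of the conditioning variable. Conditional orthogonality, however, lets the division depend on that value. Two statements that use this freedom are enough to simulate any computation.

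\subsection{Overview}

In Section \ref{sec:laws}, we define a law of conditional orthogonality. In Section \ref{sec:pairs}, we show that functional dependencies can run a small programming language whose data are \emph{pairs} of points. In a cube, these will be pairs of opposite corners.

In Section \ref{sec:machines}, we use two orthogonality statements to supply an unending sequence of pairs, and we run a machine on it. This gives our main theorem, which turns a machine into an implication. If the machine accepts, the implication is valid for factored sets, for discrete distributions, and for databases. If it rejects, the implication fails in a finite factored set.

In Section \ref{sec:undec}, we deduce that the laws cannot be axiomatized. We also strengthen the undecidability theorems above in two ways: the distributions can be required to satisfy composition, and only two statements need be anything other than functional dependencies. We know of no earlier proof of either fact.

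Section \ref{sec:dec} shows that one statement is not enough, and that the dependence on the conditioning value is essential. Section \ref{sec:time} applies the results to temporal inference, and Section \ref{sec:future} lists some open questions.

\section{Laws}\label{sec:laws}

We first recall what we need from \citet{G21}. Every set that we partition or factor is assumed to be nonempty.

\subsection{Factored Sets and Splits}

For a partition $X$ of $S$, we write $s\sim_X t$ if $s$ and $t$ lie in the same part. We write $X\le Y$ if $s\sim_Y t$ implies $s\sim_X t$, that is, if $X$ is a function of $Y$. The common refinement is $X\vee Y$. The finest common coarsening is $X\wedge Y$, so $s\sim_{X\wedge Y}t$ means that $s$ and $t$ are joined by a chain of $\sim_X$ and $\sim_Y$ steps. The discrete partition has singleton parts, and the indiscrete partition has one part.

\begin{definition}[finite factored set]
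A finite factored set is a pair $F=(S,B)$, where $S$ is finite and $B$ is a set of partitions of $S$, called factors. Each factor has at least two parts, and any choice of one part from each factor determines exactly one element of $S$. The size of $F$ is $|S|$, and its dimension is $|B|$.

For $C\subseteq B$, the chimera $\chi_C(s,t)$ is the element that agrees with $s$ on the factors in $C$ and with $t$ on the others.
\end{definition}

By the \emph{cube} $\{0,1\}^d$ we mean this set with its $d$ coordinate partitions as factors.

\begin{definition}[history and conditional orthogonality]
A set $C\subseteq B$ generates a partition $X$ on $z\subseteq S$ if $\chi_C(s,t)\in z$ and $\chi_C(s,t)\sim_X s$ for all $s,t\in z$. There is a smallest such set \citep[Section 4.2]{G21}, written $h(X|z)$. We put $h(X)=h(X|S)$.

We write $\co XYZ$ if $h(X|z)\cap h(Y|z)=\emptyset$ for all $z\in Z$.
\end{definition}

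It will be convenient to have a version of this that does not mention histories.

\begin{definition}[split]
A set $C\subseteq B$ splits $z\subseteq S$ between $X$ and $Y$ if, for all $s,t\in z$, the element $r=\chi_C(s,t)$ satisfies $r\in z$, $r\sim_X s$, and $r\sim_Y t$.
\end{definition}

\begin{proposition}\label{split}
$\co XYZ$ if and only if every $z\in Z$ is split between $X$ and $Y$ by some $C\subseteq B$.
\end{proposition}
\begin{proof}
If $C$ splits $z$, then $C$ generates $X$ on $z$ and $B\setminus C$ generates $Y$ on $z$, so the histories are disjoint.

Conversely, let $C=h(X|z)$ and $D=h(Y|z)$ be disjoint, and let $r=\chi_C(s,t)$ with $s,t\in z$. Then $r\in z$ and $r\sim_X s$. Since $r$ agrees with $t$ on $D$, we also have $t=\chi_D(r,t)\sim_Y r$.
\end{proof}

The proof of our main theorem needs nothing more. For its consequences, we will use the following results. For $z\subseteq S$, let $Q_z=\sum_{s\in z}\prod_{b\in B}[s]_b$, where $[s]_b$ is the part of $b$ containing $s$, treated as an indeterminate.

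\begin{theorem}[{\citealp[Theorems 2 and 3 and Lemma 3]{G21}}]\label{fund}
For partitions $X,Y,Z$ of a finite factored set $F$, the following are equivalent.
\begin{enumerate}
\item $\co XYZ$.
\item $X$ and $Y$ are independent given $Z$ in every product distribution on $F$, that is, every distribution that makes the factors mutually independent.
\item $Q_zQ_{x\cap y\cap z}-Q_{x\cap z}Q_{y\cap z}$ is the zero polynomial for all $x\in X$, $y\in Y$, and $z\in Z$.
\end{enumerate}
Moreover, composition holds: if $\co XYZ$ and $\co XWZ$, then $\co X{(Y\vee W)}Z$.
\end{theorem}

\subsection{Statements and Implications}

\begin{definition}[statement and implication]
Fix a finite set of \emph{names}. A statement is an expression $\st\bX\bY\bZ$, where $\bX,\bY,\bZ$ are sets of names. It is called \emph{functional} if $\bX=\bY$, in which case we also write it as $\bX\le\bZ$.

An implication consists of finitely many statements, its premises, and one further statement, its conclusion.
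\end{definition}

As in Garrabrant's axioms, the three sets may overlap. Section \ref{sec:disjoint} treats the disjoint case. We omit the braces around a single name.

\begin{definition}[assignment]
An assignment on a set $S$ gives each name a partition of $S$, which we denote by the same letter. A set of names denotes the common refinement of its members, and the empty set denotes the indiscrete partition.
\end{definition}

\begin{definition}[three readings]
Given an assignment on $S$, we say that $\st\bX\bY\bZ$ holds
\begin{enumerate}
\item \emph{structurally}, in a finite factored set $F=(S,B)$, if $\co\bX\bY\bZ$;
\item \emph{probabilistically}, in a distribution $\mu$ that gives each point of a countable $S$ positive mass, if $\bX$ and $\bY$ are independent given $\bZ$;
\item \emph{relationally}, if whenever $s\sim_{\bZ}t$, some $r\in S$ satisfies $r\sim_{\bZ}s$, $r\sim_{\bX}s$, and $r\sim_{\bY}t$.
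\end{enumerate}
In each reading, a counterexample to an implication satisfies the premises but not the conclusion, and an implication without counterexamples is valid. A \emph{law} is a structurally valid implication.
\end{definition}

The relational reading is the one used for embedded multivalued dependencies. It is the weakest of the three.

\begin{proposition}\label{readings}
A statement that holds structurally or probabilistically also holds relationally. In all three readings, a functional statement $\bX\le\bZ$ holds if and only if $\bX\le\bZ$ as partitions.
\end{proposition}
\begin{proof}
Let $s,t\in z\in\bZ$. In the structural case, Proposition \ref{split} supplies $r$. In the probabilistic case, let $s\in x\in\bX$ and $t\in y\in\bY$. Then $\mu(x\cap y\cap z)\mu(z)=\mu(x\cap z)\mu(y\cap z)>0$, and we take $r\in x\cap y\cap z$.

If $\bX=\bY$, the relational reading gives $s\sim_{\bX}r\sim_{\bX}t$, so $\bX\le\bZ$. Conversely, if $\bX$ is constant on each part of $\bZ$, then the statement clearly holds in all three readings.
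\end{proof}

\section{Computing with Pairs}\label{sec:pairs}

There are two ways to match a pair of points with another pair: straight across, or crosswise. By recording both, we can use functional statements to select, compose, and intersect the edges of a graph whose vertices are pairs. The partitions that arise are close relatives of the signed partitions of \citet{Dow73}.

Throughout, $\sigma$ and $\tau$ range over the signs $\{+,-\}$, which multiply as usual.

\subsection{Programs}

\begin{definition}[program]
A program has finitely many unary symbols, called \emph{marks}, finitely many symmetric binary symbols, called \emph{links}, and finitely many universally quantified clauses of the following four forms.
\begin{align*}
\text{(copy)}&& P(u)&\then P'(u),\\
\text{(select)}&& P(u),\ R(u,v)&\then R'(u,v),\\
\text{(compose)}&& R(u,v),\ R'(v,w)&\then R''(u,w),\\
\text{(corner)}&& R(u,v),\ R'(v,w)&\then P(v).
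\end{align*}
\end{definition}

\begin{definition}[translation]\label{translation}
The translation of a program has one name $P$ for each mark, and two names $R^+,R^-$ for each link. For each clause, it imposes the corresponding inequality below, for both values of $\tau$.
\begin{align*}
\text{(copy)}&& P'&\le P,\\
\text{(select)}&& R'^{\tau}&\le (P\wedge R^{-\tau})\vee R^{\tau},\\
\text{(compose)}&& R''^{\tau}&\le (R^{+}\wedge R'^{\tau})\vee(R^{-}\wedge R'^{-\tau}),\\
\text{(corner)}&& P&\le (R^{+}\wedge R^{-})\vee(R'^{+}\wedge R'^{-}).
\end{align*}
We turn these into functional statements by replacing each occurrence of a term $X\wedge Y$ with a new name $U$, and adding the statements $U\le X$ and $U\le Y$.
\end{definition}

The functional statements imply the displayed inequalities, since they force $U\le X\wedge Y$. Conversely, if the inequalities hold, we can satisfy the statements by taking $U=X\wedge Y$. We will therefore work with the inequalities directly.

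\subsection{From Partitions to Programs}

\begin{definition}[marks and links on pairs]\label{onpairs}
Fix an assignment on $S$. For ordered pairs $u=(u^+,u^-)$ and $v=(v^+,v^-)$ in $S\times S$, we define
\begin{align*}
P(u)&\iff u^+\sim_P u^-,\\
R(u,v)&\iff u^{\sigma}\sim_{R^{\tau}}v^{\sigma\tau}\ \text{ for all }\sigma,\tau.
\end{align*}
The points involved need not be distinct. Note that $R(u,v)$ is equivalent to $R(v,u)$.
\end{definition}

\begin{lemma}\label{sound}
If an assignment on any set $S$ satisfies the translation of a program, then every clause of the program is true on $S\times S$.
\end{lemma}
\begin{proof}
For copy, this is immediate.

For select, assume $P(u)$ and $R(u,v)$. Then
\[u^\sigma\sim_P u^{-\sigma}\sim_{R^{-\tau}}v^{\sigma\tau}
\qquad\text{and}\qquad u^\sigma\sim_{R^\tau}v^{\sigma\tau},\]
so $u^\sigma\sim_{R'^\tau}v^{\sigma\tau}$.

For the other two forms, assume $R(u,v)$ and $R'(v,w)$. For compose, the chains
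\[u^\sigma\sim_{R^+}v^{\sigma}\sim_{R'^{\tau}}w^{\sigma\tau}
\qquad\text{and}\qquad
u^\sigma\sim_{R^-}v^{-\sigma}\sim_{R'^{-\tau}}w^{\sigma\tau}\]
give $u^\sigma\sim_{R''^\tau}w^{\sigma\tau}$. For corner, the chains
\[v^+\sim_{R^+}u^+\sim_{R^-}v^-
\qquad\text{and}\qquad
v^+\sim_{R'^+}w^+\sim_{R'^-}v^-\]
give $v^+\sim_P v^-$.
\end{proof}

\subsection{From Matchings to Partitions}

To build counterexamples, we need to know when the translation forces nothing beyond the clauses. Recall that a matching on $V$ is a set of pairwise disjoint two-element subsets of $V$, called edges.

\begin{definition}[transverse]
Two matchings are transverse if they have no common edge, and each connected component of their union has at most two edges.
\end{definition}

\begin{definition}[matching model]
A matching model of a program, on a set $V$, interprets each mark as a subset of $V$ and each link as a matching on $V$. We require that all clauses are true, and that in each compose or corner clause, the two links on the left are transverse.
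\end{definition}

\begin{definition}[double]
The double of a matching model is the following assignment on $V\times\{+,-\}$. The partition $P$ has a part $\{(v,+),(v,-)\}$ for each $v\in P$. The partition $R^\tau$ has a part $\{(u,\sigma),(v,\sigma\tau)\}$ for each $\{u,v\}\in R$ and each $\sigma$. All other parts are singletons.
\end{definition}

\begin{lemma}\label{double}
The double of a matching model satisfies the translation of the program.
\end{lemma}
\begin{proof}
For each inequality, we take two distinct points that are equivalent under the right side, and show that they are equivalent under the left side. For copy, this is immediate.

For select, the points are equivalent under $R^\tau$, so they are $(u,\sigma)$ and $(v,\sigma\tau)$ for some $\{u,v\}\in R$. If neither $u$ nor $v$ were in $P$, the part of $P\wedge R^{-\tau}$ containing $(u,\sigma)$ would be $\{(u,\sigma),(v,-\sigma\tau)\}$, which misses the other point. Thus one of $u,v$ is in $P$, and the clause gives $\{u,v\}\in R'$, as required.

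For compose, each component of $R\cup R'$ is a vertex, an edge, or a path consisting of an $R$-edge and an $R'$-edge. For signs $\alpha,\beta$, a part of $R^\alpha\wedge R'^\beta$ therefore consists of exactly one point over each vertex of a component. The sign of this point is multiplied by $\alpha$ along an $R$-edge and by $\beta$ along an $R'$-edge. Our two points thus lie over distinct vertices of one component. These vertices are not adjacent, because $R^+\wedge R'^\tau$ and $R^-\wedge R'^{-\tau}$ prescribe opposite relative signs along every edge. So the points are $(u,\sigma)$ and $(w,\sigma\tau)$, where $\{u,v\}\in R$ and $\{v,w\}\in R'$. The clause gives $\{u,w\}\in R''$, as required.

For corner, the parts of $R^+\wedge R^-$ other than singletons are the sets $e\times\{+,-\}$ with $e\in R$, and likewise for $R'$. Our points thus lie over $e\cap e'$ for some $e\in R$ and $e'\in R'$. By transversality $e\neq e'$, so $e\cap e'=\{v\}$ and the points are $(v,+)$ and $(v,-)$. The clause gives $v\in P$.
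\end{proof}

\subsection{Opposite Corners of a Cube}

So far, we have not used a factorization. The next lemma provides one, using the fact that \emph{any} two pairs of opposite corners of a cube form a rectangle.

\begin{lemma}\label{cube}
Let $|V|=2^{d-1}$. Identify $V\times\{+,-\}$ with the cube $F=\{0,1\}^d$ in any way that makes $(v,+)$ and $(v,-)$ opposite corners for all $v$. Let $R$ be a matching that covers $V$, and let $Z=\{e\times\{+,-\}\mid e\in R\}$. Then, in the double, $\co{R^+}{R^-}{Z}$.
\end{lemma}
\begin{proof}
Let $z=\{u,v\}\times\{+,-\}$ be a part of $Z$. Let $C$ be the set of coordinates on which $(u,+)$ and $(v,+)$ agree. These corners are neither equal nor opposite, so both $C$ and its complement are nonempty. Listing the coordinates in $C$ first, and writing a bar for complementation, we have
\[(u,+)=(x,y),\quad (v,+)=(x,\bar y),\quad (u,-)=(\bar x,\bar y),\quad (v,-)=(\bar x,y)\]
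for some $x$ and $y$. Thus $z=\{x,\bar x\}\times\{y,\bar y\}$. On $z$, the partition $R^+$ records the first component, and $R^-$ records the second. So $C$ splits $z$ between $R^+$ and $R^-$, and Proposition \ref{split} applies.
\end{proof}

The set $C$ varies with $z$, which is why the lemma can handle all such matchings at once.

\section{Ladders and Machines}\label{sec:machines}

Clauses establish facts about pairs that we already have. To get new pairs, we will use two statements that are not functional, in the manner of the chase from database theory \citep{MMS79}.

\subsection{The Ladder}

\begin{definition}[ladder]
The ladder program has marks $O$ and $P_r$ and links $E_r$, $A_r$, and $J_r$. The subscript of $E$ is read modulo $2$, and the other subscripts are read modulo $4$. Its clauses are as follows, for all $r$.
\begin{align}
O(u)&\then P_0(u),\tag{L1}\\
O(u),\ E_{-1}(u,v)&\then A_{-1}(u,v),\tag{L2}\\
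P_r(u),\ E_r(u,v)&\then A_r(u,v),\tag{L3}\\
A_{r-1}(u,v),\ A_r(v,w)&\then J_r(u,w),\tag{L4}\\
J_r(u,v),\ A_r(v,w)&\then P_{r+1}(v).\tag{L5}
\end{align}
The \emph{growth statements} use two more names, $Z_0$ and $Z_1$. They are the functional statements $Z_0\le P_r$ and $Z_1\le P_r$ for all $r$, together with
\begin{equation}\label{two}
\st{E_0^+}{E_0^-}{Z_0}\qquad\text{and}\qquad\st{E_1^+}{E_1^-}{Z_1}.
\end{equation}
\end{definition}

We think of $O$ as marking the origin of a line, of $P_r$ as marking a residue class, of $A_r$ as a step of length one, and of $J_r$ as a jump of length two.

\begin{lemma}\label{ladder}
Let an assignment relationally satisfy the growth statements and the translation of the ladder program. Let $u_0$ be a pair with $O(u_0)$. Then there are pairs $u_{-1},u_1,u_2,\dots$ such that for all $n\ge0$,
\[P_n(u_n),\qquad E_n(u_n,u_{n+1}),\qquad A_n(u_n,u_{n+1}),\qquad J_n(u_{n-1},u_{n+1}).\]
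\end{lemma}
\begin{proof}
We first show that if $P_r(u)$ holds, then for each $i\in\{0,1\}$ there is a pair $v$ with $E_i(u,v)$. Since $Z_i\le P_r$, we have $u^+\sim_{Z_i}u^-$. For each $\sigma$, applying (\ref{two}) to $s=u^\sigma$ and $t=u^{-\sigma}$ gives a point $v^\sigma$ with $v^\sigma\sim_{E_i^+}u^\sigma$ and $v^\sigma\sim_{E_i^-}u^{-\sigma}$. This says exactly that $E_i(u,v)$.

By (L1), $P_0(u_0)$ holds. Choose $u_{-1}$ with $E_{-1}(u_0,u_{-1})$. By (L2), we have $A_{-1}(u_{-1},u_0)$.

Now assume $P_n(u_n)$ and $A_{n-1}(u_{n-1},u_n)$, and choose $u_{n+1}$ with $E_n(u_n,u_{n+1})$. Then (L3) gives $A_n(u_n,u_{n+1})$, and (L4) gives $J_n(u_{n-1},u_{n+1})$. Finally, (L5), applied to $(u_{n-1},u_{n+1},u_n)$, gives $P_{n+1}(u_{n+1})$. The induction continues.
\end{proof}

\subsection{Queue Machines}

The ladder will serve as a tape. We use machines whose two heads only move forward.

\begin{definition}[queue machine]
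A queue machine has a finite alphabet with an initial letter $x_0$, and a finite set of states with an initial state $q_0$ and distinct halting states $\acc$ and $\rej$. For each nonhalting state $q$ and letter $a$, it has one instruction
\[(q,a)\mapsto(q',\,y_1\cdots y_k),\qquad k\ge1,\]
where $q'$ is a state and the $y_\ell$ are letters.

At time $i$, the machine is in a state $q_i$ and has written letters $x_0,\dots,x_{j_i}$, with $j_0=0$. Unless $q_i$ is halting, it applies the instruction for $(q_i,x_i)$, setting $q_{i+1}=q'$, $j_{i+1}=j_i+k$, and $x_{j_i+\ell}=y_\ell$ for $1\le\ell\le k$. It accepts if it reaches $\acc$, and rejects if it reaches $\rej$.
\end{definition}

Since $k\ge1$, the sequence $j_i$ is strictly increasing. In particular $i\le j_i$, so each letter is written before it is read. Machines of this kind are known to be universal \citep{SS63}, and we include the argument for our version.

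\begin{proposition}\label{queue}
From a Turing machine, one can compute a queue machine that accepts, rejects, or runs forever according as the Turing machine does on a blank tape.
\end{proposition}
\begin{proof}
Write a configuration as a word $c_1\cdots c_n$ of tape symbols, padded implicitly by blanks, with the scanned symbol annotated by the state. In the next configuration $c'_0\cdots c'_{n+1}$, the letter $c'_m$ is determined by $c_{m-1},c_m,c_{m+1}$.

The first step of the queue machine writes the initial configuration and a separator $\#$. After that, it remembers the last two letters it has read from the current configuration. On reading $c_m$, it writes $c'_{m-1}$, and on reading $\#$, it writes $c'_nc'_{n+1}\#$. When it reads a letter annotated by a halting state, it halts with the same verdict.
\end{proof}

\subsection{The Implication of a Machine}

Cell $c$ of the tape will be written at position $4c$ of the ladder, and read at position $4c+1$. At time $i$, a link labeled by the current state will join the two heads, at positions $4i+1$ and $4j_i$.

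\begin{definition}[program of a machine]
The program of a queue machine $M$ extends the ladder program. It has a link $H_q$ for each state, and marks $W_a,L_a$ and a link $D_a$ for each letter, with the clauses
\begin{align}
O(u)&\then W_{x_0}(u),\tag{M1}\\
O(u),\ A_0(u,v)&\then H_{q_0}(u,v),\tag{M2}\\
W_a(u),\ A_0(u,v)&\then D_a(u,v),\tag{M3}\\
D_a(u,v),\ A_1(v,w)&\then L_a(v).\tag{M4}
\end{align}
Each instruction $(q,a)\mapsto(q',y_1\cdots y_k)$ also has its own links $T_0,\dots,T_{2k}$ and $T_*$, with the clauses
\begin{align}
L_a(u),\ H_q(u,v)&\then T_0(u,v),\tag{M5}\\
T_\ell(u,v),\ J_{2\ell+1}(v,w)&\then T_{\ell+1}(u,w)\qquad(0\le\ell<2k),\tag{M6}\\
T_{2\ell}(u,v),\ J_1(v,w)&\then W_{y_\ell}(v)\qquad\qquad(1\le\ell\le k),\tag{M7}\\
T_{2k}(u,v),\ J_2(v,w)&\then T_*(u,w),\tag{M8}\\
T_*(u,v),\ J_0(v,w)&\then H_{q'}(u,w).\tag{M9}
\end{align}
\end{definition}

Here (M5) reads a letter, (M6) moves the writing head, (M7) writes, and (M8) and (M9) move the reading head.

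\begin{definition}[implication of a machine]
The premises of the implication $\Phi_M$ are the translation of the program of $M$, the growth statements, and the statements
\[G\le E_0^+,\qquad G\le E_1^+,\qquad G\le H_{\acc}^-,\]
where $G$ is a new name. Its conclusion is $G\le O$.
\end{definition}

\subsection{The Main Theorem}

\begin{theorem}\label{main}
The implication $\Phi_M$ is computable from $M$, and all but two of its statements are functional.
\begin{enumerate}
\item If $M$ accepts, then $\Phi_M$ is valid structurally, probabilistically, and relationally.
\item If $M$ rejects, then $\Phi_M$ has a structural counterexample on a cube.
\end{enumerate}
\end{theorem}
\begin{proof}
The first sentence is clear, the two exceptions being the statements in (\ref{two}).

\emph{Part 1.} By Proposition \ref{readings}, it suffices to treat the relational reading. Let an assignment satisfy the premises, and let $s\sim_O t$. We need to show that $s\sim_G t$. By Lemma \ref{sound}, all of the clauses are true of pairs. Apply Lemma \ref{ladder} to $u_0=(s,t)$.

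We claim that at each time $i$ of the run,
\begin{equation}\label{invariant}
H_{q_i}(u_{4i+1},u_{4j_i}),\qquad\text{and}\qquad W_{x_c}(u_{4c})\ \text{ for all }c\le j_i.
\end{equation}
For $i=0$, this follows from (M1) and (M2). Assume it for $i$, and let the instruction applied at time $i$ write $y_1\cdots y_k$.

Since $i\le j_i$, clauses (M3) and (M4) give $L_{x_i}(u_{4i+1})$. Then (M5) and (M6) give
\[T_\ell(u_{4i+1},u_{4j_i+2\ell})\qquad\text{for }0\le\ell\le2k.\]
By (M7), we get $W_{y_\ell}(u_{4(j_i+\ell)})$ for $1\le\ell\le k$. Since links are symmetric, we also have $T_{2k}(u_{4j_{i+1}},u_{4i+1})$. Now (M8) gives $T_*(u_{4j_{i+1}},u_{4i+3})$, and (M9) gives $H_{q_{i+1}}(u_{4j_{i+1}},u_{4i+5})$. This proves (\ref{invariant}) for $i+1$.

Let $q_i=\acc$. From (\ref{invariant}) and $G\le H_{\acc}^-$, we get $u_{4i+1}^+\sim_G u_{4j_i}^-$. From $E_n(u_n,u_{n+1})$ and $G\le E_n^+$, we get $u_n^\sigma\sim_G u_{n+1}^\sigma$ for all $n\ge0$. Thus
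\[s=u_0^+\sim_G u_{4i+1}^+\sim_G u_{4j_i}^-\sim_G u_0^-=t.\]

\emph{Part 2.} Let $M$ reject at time $N$. Choose $m=2^{d-1}\ge4j_N+8$, and let $V=\mathbb Z/m\mathbb Z$. We will give a matching model on $V$. Below, $n$ ranges over $V$, congruences are modulo $4$ unless stated otherwise, $0\le c\le j_N$, and $0\le i\le N$. The marks are
\[O=\{0\},\quad P_r=\{n\mid n\equiv r\},\quad W_a=\{4c\mid x_c=a\},\quad L_a=\{4c+1\mid x_c=a\}.\]
We let $E_r$ consist of the edges $\{n,n+1\}$ with $n\equiv r\pmod 2$. The other links are given in the following table. The \emph{type} of a link lists the residues modulo $4$ of the two ends of each of its edges.
\[
\begin{array}{l|l|l|l}
\text{link}&\text{edges}&\text{for}&\text{type}\\\hline
A_r&\{n,\,n+1\}&n\equiv r&\{r,\,r+1\}\\
J_r&\{n-1,\,n+1\}&n\equiv r&\{r-1,\,r+1\}\\
D_a&\{4c,\,4c+1\}&x_c=a&\{0,1\}\\
H_q&\{4i+1,\,4j_i\}&q_i=q&\{1,0\}\\
T_\ell&\{4i+1,\,4j_i+2\ell\}&(q_i,x_i)=(q,a)&\{1,\,2\ell\}\\
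T_*&\{4i+3,\,4j_{i+1}\}&(q_i,x_i)=(q,a)&\{3,0\}
\end{array}
\]
In the last two rows, the link belongs to the instruction for $(q,a)$, so $i<N$.

Each link is a matching. For the last three rows, this is because the two ends have different residues, each end is strictly increasing in $i$, and all of the numbers involved lie between $0$ and $m-1$.

In each compose or corner clause, the types of the two links on the left share exactly one residue:
\[
\begin{array}{l|ccccccc}
\text{clause}&\text{(L4)}&\text{(L5)}&\text{(M4)}&\text{(M6)}&\text{(M7)}&\text{(M8)}&\text{(M9)}\\\hline
\text{shared residue}&r&r+1&1&2\ell&0&1&3
\end{array}
\]
The two links therefore have no common edge. Any vertex of degree two in their union has the shared residue, and each edge has only one such end. Thus no component has more than two edges, and the links are transverse.

The shared residue also tells us which end of the first edge is $v$, which makes these clauses easy to check.
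\begin{itemize}
\item In (L4), $(u,v,w)=(n-1,n,n+1)$ with $n\equiv r$. In (L5), $v\equiv r+1$.
\item In (M4), $v=4c+1$ with $x_c=a$.
\item In (M6), $u=4i+1$, $v=4j_i+2\ell$, and $w=v+2$.
\item In (M7), $v=4(j_i+\ell)$, and $x_{j_i+\ell}=y_\ell$.
\item In (M8), $(u,v,w)=(4j_{i+1},4i+1,4i+3)$.
\item In (M9), $(u,v,w)=(4j_{i+1},4i+3,4(i+1)+1)$, and $q_{i+1}=q'$.
\end{itemize}
In each case, the right side of the clause holds.

In the remaining clauses, the mark on the left fixes the residue of $u$. Clauses (L1)--(L3) and (M1)--(M3) are immediate. In (M5), we have $u=4i+1$ and $v=4j_i$ with $x_i=a$ and $q_i=q$, so $\{u,v\}\in T_0$. We thus have a matching model, and by Lemma \ref{double}, its double satisfies the translation.

Identify $V\times\{+,-\}$ with the cube $\{0,1\}^d$ as in Lemma \ref{cube}. Both $E_0$ and $E_1$ cover $V$. For $r\in\{0,1\}$, let $Z_r=\{e\times\{+,-\}\mid e\in E_r\}$. The statements in (\ref{two}) hold structurally by Lemma \ref{cube}. The other growth statements hold because neither $Z_0$ nor $Z_1$ separates $(v,+)$ from $(v,-)$.

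Finally, let $G=\{V\times\{+\},V\times\{-\}\}$. Each part of $E_0^+$ or $E_1^+$ has a single sign, so $G\le E_0^+$ and $G\le E_1^+$. The run never enters $\acc$, so $H_{\acc}^-$ is discrete and $G\le H_{\acc}^-$. Thus all of the premises hold. However, $(0,+)$ and $(0,-)$ are in the same part of $O$ and in different parts of $G$, so the conclusion fails.
\end{proof}

\section{Undecidability}\label{sec:undec}

Theorem \ref{main} says nothing about machines that run forever. A standard argument about inseparable sets \citep{Rog67} shows that it does not need to.

\subsection{No Complete List of Axioms}

\begin{lemma}\label{insep}
Let $\mathcal M$ be a set of queue machines that contains every accepting machine and no rejecting machine. Then $\mathcal M$ is undecidable. If its complement is recursively enumerable, then $\mathcal M$ is $\Pi^0_1$-complete.
\end{lemma}
\begin{proof}
A decidable set has a recursively enumerable complement and is not $\Pi^0_1$-complete, so it suffices to prove the second claim.

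Given a Turing machine $e$, the recursion theorem lets us compute a Turing machine that does the following. It first obtains the queue machine $M$ that Proposition \ref{queue} associates with its own code. It then runs $e$ on a blank tape while enumerating the complement of $\mathcal M$. It rejects if $e$ halts first, and accepts if $M$ is enumerated first.

Acceptance would put $M$ both inside and outside $\mathcal M$, so it never happens. Thus if $e$ halts, then $M$ rejects and $M\notin\mathcal M$. If $e$ does not halt, then $M$ is never enumerated, so $M\in\mathcal M$.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{pi1}
The set of laws is $\Pi^0_1$-complete, even among implications with a functional conclusion and only two premises that are not functional. In particular, it is undecidable, and no recursively enumerable proof system derives exactly the laws.
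\end{theorem}
\begin{proof}
We can enumerate the implications that are not laws by searching through assignments on finite factored sets. By Theorem \ref{main}, Lemma \ref{insep} applies to the set of $M$ such that $\Phi_M$ is a law. Finally, a $\Pi^0_1$-complete set is not recursively enumerable.
\end{proof}

\begin{corollary}
It is undecidable whether a given set of statements, on a given finite set of names, is exactly the set of statements that hold for some assignment on some finite factored set.
\end{corollary}
\begin{proof}
Otherwise, we could decide whether an implication is a law by testing the finitely many sets of statements that contain its premises and omit its conclusion.
\end{proof}

\subsection{Independence without Fine-Tuning}

By Theorem \ref{fund}, the counterexample in Theorem \ref{main} is a probabilistic counterexample for \emph{every} product distribution of full support on the cube. This gives undecidability for many classes of distributions at once. One such class is defined by the composition property, whose role in statistics is surveyed by \citet{Boe25}.

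\begin{corollary}\label{prob}
Let $\mathcal C$ be a class of discrete probability spaces that contains, for each $d$, a product distribution of full support on $\{0,1\}^d$. Then conditional independence implication is undecidable for random variables on spaces in $\mathcal C$, even when all but two of the statements are functional.

This applies to the class of finite spaces on which conditional independence satisfies composition for all random variables.
\end{corollary}
\begin{proof}
If $M$ accepts, then $\Phi_M$ is valid on $\mathcal C$. If $M$ rejects, then by the observation above, it is not. Apply Lemma \ref{insep}.

For the last claim, fix $d$, and consider the polynomials in part 3 of Theorem \ref{fund} for all triples of partitions of the cube. There are finitely many, so we can choose positive values for the indeterminates at which none of the nonzero ones vanishes. Each polynomial is homogeneous in the indeterminates of each factor, so we can rescale these values to a product distribution. In that distribution, conditional independence coincides with conditional orthogonality, and so it satisfies composition.
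\end{proof}

In the same way, implication is undecidable for functional dependencies together with two embedded multivalued dependencies, over finite databases or over all databases.

\subsection{Disjoint Statements}\label{sec:disjoint}

Semigraphoids are usually defined on triples of pairwise disjoint sets. Our results carry over to that setting, apart from the count of statements. Functional statements are also eliminated in \citet{Her95} and \citet{Li21}, and we use the same idea of duplicating variables.

\begin{proposition}
From a queue machine $M$, one can compute an implication that satisfies parts 1 and 2 of Theorem \ref{main}, and in which every statement consists of three pairwise disjoint sets. The laws of this form are therefore $\Pi^0_1$-complete.
\end{proposition}
\begin{proof}
Every functional premise of $\Phi_M$ has the form $X\le\bZ$ for a single name $X\notin\bZ$. Replace each name $X$ with two names $X'$ and $X''$, and add one more name $G'''$. Let $\mathbf R_X$ be the set of all of the new names other than $X'$ and $X''$, and let $\bZ'=\{Z'\mid Z\in\bZ\}$. The new premises are
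\begin{enumerate}
\item[(a)] $\st{X'}{\mathbf R_X}{X''}$ and $\st{X''}{\mathbf R_X}{X'}$, for each old name $X$;
\item[(b)] $\st{X'}{X''}{\bZ'}$, for each old premise $X\le\bZ$;
\item[(c)] $\st{X'}{Y'}{Z'}$, for each of the two old premises $\st XYZ$ in (\ref{two}).
\end{enumerate}
The conclusion is $\st{G'}{G'''}{O'}$.

If $M$ rejects, take the counterexample to $\Phi_M$, and give each copy of a name the partition of the original. This is a counterexample to the new implication.

Now let $M$ accept, and let the new premises hold relationally. Put $X^*=X'\wedge X''$. We claim that if $s\sim_{X^*}t$, then some $r$ agrees with $t$ on $X'$ and $X''$, and with $s$ on $\mathbf R_X$. We use induction on the length of a chain from $s$ to $t$. Suppose $r_0$ works for $t_0$, and $t_0\sim_{X''}t$. Then $t\sim_{X''}r_0$, so the first statement in (a) gives an $r$ that works for $t$. A step along $X'$ is symmetric.

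Applying the claim one name at a time gives the following. If $s\sim_{Z^*}t$ for all $Z\in\bZ$, then some $r$ agrees with $t$ on both copies of the names in $\bZ$, and with $s$ on all other names.

For an old premise $X\le\bZ$, applying (b) to $r$ and $t$ gives $r\sim_{X^*}t$, and hence $s\sim_{X^*}t$. For an old premise in (\ref{two}), applying (c) to $r$ and $t$ gives a point that agrees with $s$ on $X'$, and with $t$ on $Y'$ and $Z'$. Thus the partitions $X^*$ relationally satisfy the premises of $\Phi_M$. By Theorem \ref{main}, $G^*\le O^*\le O'$.

It remains to derive the conclusion in each reading. Relationally, if $s\sim_{O'}t$, then $t\sim_{G^*}s$, and the claim gives the required point.

Probabilistically, (a) says that the conditional distribution of $\mathbf R_G$ given $G'\vee G''$ is a function of $G'$, and also a function of $G''$. It is therefore a function of $G^*$. So $G'$ is independent of $G'''\vee O'$ given $G^*$. Since $G^*\le O'$, weak union gives the conclusion.

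Structurally, the premises hold in every product distribution by Theorem \ref{fund}. So the conclusion holds in those of full support, and by continuity in all of them. By Theorem \ref{fund}, it holds structurally.
\end{proof}

\section{Decidable Cases}\label{sec:dec}

Our construction used two statements whose splits vary from part to part. We now show that both features are needed. For the rest of the paper, all statements are read structurally.

\subsection{Restrictions}

\begin{definition}[restriction]
Given a finite factored set with an assignment, choose a nonempty set of parts from each factor. The corresponding restriction consists of the elements that lie only in chosen parts. We restrict the factors and the assigned partitions to these elements, and discard the factors that are left with one part.
\end{definition}

\begin{proposition}\label{restrict}
A statement that holds in $F$ holds in every restriction of $F$. A statement that fails in $F$ fails in some restriction whose factors each have two parts.
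\end{proposition}
\begin{proof}
A restriction is closed under the functions $\chi_C$, so splits restrict to splits.

If a statement fails, one of its polynomials in Theorem \ref{fund} has a monomial with nonzero coefficient. This monomial has degree two in the parts of each factor. Choose the parts that occur in it, and set all other indeterminates to zero. The result is nonzero, and it is the corresponding polynomial of the restriction, multiplied by a monomial from the discarded factors. So the statement fails in the restriction.
\end{proof}

\begin{corollary}
For implications that are not laws, the least dimension of a counterexample is not bounded by any computable function of the implication.
\end{corollary}
\begin{proof}
By Proposition \ref{restrict}, a counterexample of dimension $d$ yields one of size at most $2^d$. A computable bound would thus make the laws decidable.
\end{proof}

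\subsection{Uniform Splits}

\begin{definition}[uniform]
A statement $\st\bX\bY\bZ$ holds uniformly if a single $C\subseteq B$ splits every part of $\bZ$ between $\bX$ and $\bY$.
\end{definition}

A functional statement that holds does so uniformly, with $C=B$. The same is true of an unconditional statement, one with $\bZ=\emptyset$, since there is only one part to split.

\begin{proposition}\label{uniform}
Let an implication have $k$ premises that are not functional. If it has a counterexample in which all premises hold uniformly, then it has such a counterexample of size at most $2^{2^k}$.

In particular, the laws whose premises are all functional or unconditional are decidable.
\end{proposition}
\begin{proof}
Let $C_1,\dots,C_k$ be the splits for these premises. Group the factors according to which of the $C_i$ they belong to, and replace each group with its common refinement. This is a factorization of the same set with at most $2^k$ factors.

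Its chimera functions include each $\chi_{C_i}$, so the premises still hold uniformly. Each of its chimera functions is one of the old ones, so the conclusion still fails, by Proposition \ref{split}. Now apply Proposition \ref{restrict}, noting that uniform splits restrict to uniform splits.
\end{proof}

The reduction of \citet{Li22} is built from functional and unconditional statements. Proposition \ref{uniform} shows that no reduction of that form could prove Theorem \ref{pi1}.

\subsection{One Statement}

\begin{proposition}\label{one}
Suppose that an implication is not a law, and that at most one of its statements is not functional. Then it has a counterexample of size at most $4$. The laws of this form are therefore decidable.
\end{proposition}
\begin{proof}
If all premises are functional, use Proposition \ref{uniform} with $k=0$. Otherwise, there is one premise $\st\bX\bY\bZ$ that is not functional, and the conclusion is functional. In a counterexample, choose points $s$ and $t$ that witness the failure of the conclusion. On any subset containing $s$ and $t$, the conclusion still fails, and the functional premises still hold.

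If $s$ and $t$ are in different parts of $\bZ$, take $\{s,t\}$ with a single factor. Then $\bZ$ is discrete, so the remaining premise holds.

Otherwise, let $C$ split the part of $\bZ$ that contains them, and take $\{s,t,\chi_C(s,t),\chi_C(t,s)\}$. As factors, use the restrictions of $\bigvee C$ and $\bigvee(B\setminus C)$, discarding any with one part. The function $\chi_C$ is a chimera function of this factored set, so the remaining premise holds.
\end{proof}

\section{Inferring Time with Unknown Ranges}\label{sec:time}

In \citet[Section 6]{G21}, temporal inference starts from a given sample space and facts about its partitions. Often, we know independence facts about some variables without knowing what values they can take. We now consider that form of the problem.

\subsection{Named Databases}

\begin{definition}[named database]
A named database is a pair $\Delta=(\Delta^+,\Delta^-)$ of sets of statements on a finite set of names. A model of $\Delta$ is an assignment on a finite factored set in which every statement in $\Delta^+$ holds, and every statement in $\Delta^-$ fails. We call $\Delta$ consistent if it has a model.

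For names $X$ and $Y$, we write $X\le_\Delta Y$ ($X$ is before $Y$) if $h(X)\subseteq h(Y)$ in every model. We write $X<_\Delta Y$ ($X$ is strictly before $Y$) if $h(X)\subsetneq h(Y)$ in every model.
\end{definition}

Consistency is undecidable by Theorem \ref{pi1}. To separate this from the problem of inferring time, we assume that the databases we are given are consistent.

We use three facts about histories, which follow from \citet[Sections 3.1 and 3.2]{G21}. First, $b\in h(X)$ if and only if $X$ separates two elements that differ only in $b$. Second, $h(X\vee Y)=h(X)\cup h(Y)$. Third, $h(X)$ is empty if and only if $X$ is indiscrete.

\subsection{Before and Strictly Before}

\begin{theorem}
For named databases that are promised to be consistent, deciding $X\le_\Delta Y$ is coNP-complete, and deciding $X<_\Delta Y$ is $\Pi^0_1$-complete.
\end{theorem}
\begin{proof}
We first show that $X\le_\Delta Y$ fails if and only if some assignment on a two-element factored set satisfies $\Delta^+$, with $X$ discrete and $Y$ indiscrete.

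If a model has $b\in h(X)\setminus h(Y)$, choose two elements that differ only in $b$ and are separated by $X$. They form a restriction of the required kind, by Proposition \ref{restrict}.

Conversely, take the Cartesian product of the two-element assignment with a model of $\Delta$, using the factors of both and giving each name the product partition. The statements in $\Delta^+$ hold, since we can take unions of splits. Those in $\Delta^-$ fail, since the model is a restriction of the product. The new factor lies in $h(X)\setminus h(Y)$.

The first problem is therefore in coNP. For hardness, we read two-element assignments as truth assignments, as in \citet{SDPF81}. Call a name true if it is indiscrete. Given a formula in conjunctive normal form, introduce a name for each literal, along with $X$ and $Y$. For each variable $p$, put $\st{p}{\bar p}{\emptyset}$ and $X\le\{p,\bar p\}$ in $\Delta^+$. For each clause $c$, add $X\le\{\bar\ell\mid\ell\in c\}$. Let $\Delta^-$ be empty, so that a one-element set is a model.

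When $X$ is discrete, these statements say that exactly one of $p$ and $\bar p$ is true, and that every clause has a true literal. Thus $X\le_\Delta Y$ if and only if the formula is unsatisfiable.

The second problem is in $\Pi^0_1$, since we can search for a model that refutes $X<_\Delta Y$. For hardness, start from $\Phi_M$, and take new names $X$, $Y$, and $K$. Let $\Delta^+$ contain each premise of $\Phi_M$ with $K$ added to its conditioning set, together with
\[\st XK\emptyset,\qquad X\le Y,\qquad K\le Y,\qquad Y\le\{X,K\}.\]
Let $\Delta^-$ consist of $G\le O$. This database is consistent: on a two-element set, make $K$, $Y$, and $G$ discrete, and all other names indiscrete.

In any model, $h(Y)$ is the disjoint union of $h(X)$ and $h(K)$. So $X<_\Delta Y$ fails if and only if some model makes $K$ indiscrete. Such a model is a counterexample to $\Phi_M$. Conversely, any counterexample to $\Phi_M$ becomes such a model when we make $X$, $Y$, and $K$ indiscrete. Thus $X<_\Delta Y$ if and only if $\Phi_M$ is a law, which is $\Pi^0_1$-hard by the proof of Theorem \ref{pi1}.
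\end{proof}

This leaves aside the decidability question in \citet[Section 7.1]{G21}, where the sample space is part of the input. In our counterexamples, the number of values that the variables take grows with the running time of the machine.

\section{Future Work}\label{sec:future}

We close with three questions that our methods do not settle.

\subsection{Laws without Determinism}

Even when the statements are disjoint, the variables in our counterexamples are functions of one another. One could instead require that every combination of their values occurs. We do not know whether the laws of conditional orthogonality are decidable under this requirement.

\subsection{Laws on Few Names}

On a fixed set of names, there are only finitely many laws. It would be useful to list them for four or five names, and to find the least number of names for which some implication has a counterexample, but none in which the premises hold uniformly. Such implications exist, by Theorem \ref{pi1} and Proposition \ref{uniform}.

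\subsection{Infinite Factored Sets}

Consider any extension of conditional orthogonality to infinite factored sets for which Proposition \ref{readings} remains true. Theorem \ref{main} and Lemma \ref{insep} show that its laws are undecidable. However, our proof that the laws are not recursively enumerable used the finiteness of counterexamples. It is possible that some natural infinite extension has fewer laws, and admits a complete proof system.

\end{document}
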